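\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\halt}{s_{\mathrm{H}}}

\title{Undecidability of optimal stopping in a one-dimensional L\'evy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

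\begin{document}

\begin{abstract}
We show that no algorithm can determine, in general, the form of the solution of a perpetual optimal stopping problem for a one-dimensional L\'evy process. Take a Brownian motion with drift, or a positive drift alone, with rational parameters, and fix any positive rational jump rate. Given a Turing machine in two-stack form, we add bounded negative jumps whose density is in closed form. For a reward made of a put and five bumps whose positions encode the input, the continuation region then has exactly $5T+1$ components, where $T$ is the running time of the machine. It is therefore undecidable whether the continuation region has finitely many components, although the number of subharmonic components of the reward stays bounded. For a similar process with jumps of both signs, it is undecidable whether stopping is optimal at one prescribed state. Infinitely many components occur only at criticality: for spectrally negative processes and rewards of the type used here, they occur for at most one height of the bumps.
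\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; spectrally negative L\'evy processes; jump diffusions; continuation region; free boundary; undecidability.}

\section{Introduction}

\subsection{The problem}
This paper asks whether the shape of an optimal stopping rule for a real-valued L\'evy process can be found by an algorithm. Let $X=\{X_t;t\ge0\}$ be a L\'evy process on a filtered probability space satisfying the usual conditions, and write $\p_x$ and $\E_x$ for probability and expectation when $X_0=x$. We only need jump diffusions, with generator
\begin{equation}\label{eq:generator}
\LL f=\LL_0f+\pi*f,\qquad \LL_0f:=\tfrac12\sigma^2f''+\delta f'-\lambda f,\qquad \lambda:=\int_\R\pi(y)\,\diff y\in(0,\infty).
\end{equation}
Here $\pi\ge0$, and the process jumps from $x$ to $x-y$ at rate $\pi(y)\,\diff y$. It is spectrally negative when $\pi$ vanishes on $(-\infty,0)$. Its Laplace exponent is
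\[
\psi(\theta)=\tfrac12\sigma^2\theta^2+\delta\theta+\int_\R(e^{-\theta y}-1)\pi(y)\,\diff y .
\]
For a reward $g\ge0$, the value function, the stopping region and the continuation region are
\begin{equation}\label{eq:value}
v(x)=\sup_\tau\E_x\big[g(X_\tau)\one_{\{\tau<\infty\}}\big],\qquad \Gamma=\{v=g\},\qquad C=\{v>g\},
\end{equation}
where $\tau$ ranges over all stopping times. Positive discount rates are treated in Section \ref{sub:discount}.

An \emph{exponential polynomial} is a finite sum of terms $cx^ke^{\gamma x}$ with real $c,\gamma$ and integer $k\ge0$. A function is \emph{elementary} on an interval if finitely many breakpoints cut the interval into pieces on each of which the function is an exponential polynomial. When no interval is named, it is $\R$.

\begin{assump}[The process]\label{ass:X}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Either $\sigma>0$, or $\sigma=0$ and $\delta>0$.
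\item $\pi$ is elementary and vanishes outside $\{\ell\le|y|\le R\}$ for some $0<\ell<R<\infty$.
\item $\psi'(0)<0$, so that $X_t\to-\infty$ almost surely.
\end{enumerate}
\end{assump}

\begin{assump}[The reward]\label{ass:g}
$g=g_0+\beta$, where $g_0(x)=(1-e^{-x})^+$ and $\beta\ge0$ is continuous, elementary and compactly supported.
\end{assump}

The function $g_0$ is the payoff of a put written on $e^{-X}$.

Undecidability would be of no interest if it were hidden in the real numbers that specify the problem. Let $\KK$ be the field generated by the real algebraic numbers and their exponentials. By the Lindemann--Weierstrass theorem \cite[Chapter 1]{baker}, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence elements of $\KK$ have finite descriptions from which equality and order can be decided. We call an elementary function \emph{explicit} if its coefficients lie in $\KK$ and its exponents and breakpoints are algebraic. All jump densities and rewards that we construct are explicit.

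\subsection{Literature review and research motivation}
For one-dimensional diffusions, optimal stopping reduces to finding a least concave majorant \cite{dayanik}. If the set where the reward is strictly subharmonic is a finite union of intervals, the continuation region can be obtained from it in finitely many steps \cite{crocce}.

For L\'evy processes, most results begin with a prescribed shape. Threshold rules are optimal for puts, calls and power rewards \cite{mordecki,kyprianou-surya}, and for monotone log-concave rewards \cite{lin-yao}. The averaging method of \cite{surya,christensen} gives further one-sided solutions, and \cite{mordecki-oliu} gives a verification theorem for two-sided ones.

Egami and Koike \cite{EK} ask for a systematic method that finds the shape as well. For spectrally negative processes they propose to move from left to right, replacing the reward by a harmonic function on one interval at a time. They state that this ends after at most $n$ steps, where $n$ is the number of components of the set on which the reward is strictly subharmonic \cite[Proposition 5.2 and Corollary 5.1]{EK}. In \cite{EK2} they develop a convergent iterative scheme that also covers jump diffusions with jumps of both signs.

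Our starting point is the termination of the procedure in \cite{EK}. Raising the reward on an interval raises $\LL g$ at the points from which that interval can be reached by a jump. Each step may therefore create new subharmonic points further to the right. We show that this effect can carry out an arbitrary computation. The results are as follows.

\begin{enumerate}[label=(\arabic*)]
\item For every two-stack machine there is a spectrally negative process satisfying Assumption \ref{ass:X} for which a put plus five bumps has a continuation region with $5T+1$ components (Theorem \ref{thm:main}). Here $T$ is the running time, and the input enters the reward through one rational number. The parameters $\sigma^2$, $\delta$ and $\lambda>0$ may be any rationals allowed by Assumption \ref{ass:X}(i), so the jumps may be arbitrarily rare.
\item For one fixed such process, it is undecidable whether $C$ has finitely many components. When the number is finite, it has no computable bound, while $n$ stays bounded (Corollary \ref{cor:undecidable}). In particular, the termination statement in \cite{EK} does not hold.
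\item For one fixed process with jumps of both signs and one fixed integer $\hat x$, it is undecidable for the same type of reward whether $\hat x\in\Gamma$ (Theorem \ref{thm:twosided}). Thus no approximation scheme can be supplemented by a general finite test for membership in $\Gamma$.
\item For every spectrally negative process satisfying Assumption \ref{ass:X} and every $\beta$ as in Assumption \ref{ass:g}, the continuation region for $g_0+a\beta$ has finitely many components for all $a\ge0$ with at most one exception (Theorem \ref{thm:finite}).
\end{enumerate}

The negative results concern the exact solution and do not obstruct numerical approximation of $v$. The jump laws are built for the purpose, and we make no claim about special families such as phase-type or completely monotone laws.

To our knowledge, undecidability has not been established before for optimal stopping of a one-dimensional L\'evy process. The nearest results we know concern Markov decision processes, where a controller selects the transition law. Finite-horizon value iteration is EXPTIME-complete \cite{balaji}. Several threshold problems for one-counter decision processes are at least as hard as the Positivity problem for linear recurrences \cite{piribauer}, and decidable cases of reachability for Bellman operators are given in \cite{varonka}. In another direction, stationarity is undecidable for Hawkes processes with signed interactions \cite{baeumer}. In \eqref{eq:value} there is no control of the dynamics and no auxiliary state. The only interaction is a non-negative translation-invariant kernel, and $v$ is increasing and convex in $g$.

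We borrow three ideas. Writing a tape in the digits of two real numbers, on which the machine acts by affine maps, is due to Moore \cite{moore}; see also \cite{koiran}. Making an arbitrary interaction monotone by adding a large term that is constant on an invariant set goes back to Smale \cite{smale}, and related offsets are used in \cite{balaji,piribauer}. Sidon-type sets are the standard way to keep the differences between positions apart.

The new step is to store the data in the \emph{positions of the free boundaries}. After an exponential scaling, $v-g$ has the same profile on every bounded component of $C$, and only the locations of the components vary. The number of components per machine step is constant, which provides the conserved quantity that Smale's device requires.

Section \ref{sec:tools} collects the facts on optimal stopping that we use. Section \ref{sec:machine} expresses one step of a machine through quadratic polynomials. Sections \ref{sec:negative} and \ref{sec:twosided} prove the undecidability results, Section \ref{sec:finite} proves finiteness away from the critical height, and Section \ref{sec:examples} gives examples.

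\section{Mathematical tools}\label{sec:tools}

\subsection{The value function}
Let Assumptions \ref{ass:X} and \ref{ass:g} hold. The reward is bounded and uniformly continuous, and by spatial homogeneity so is $v$. Also $v>0$, because $X$ can reach $(1,\infty)$ from every point. Since $g(X_t)\to0$, the general theory \cite[Chapter I, Section 2]{peskir} shows that $v(X_t)$ is a bounded supermartingale, and a martingale up to the first entry into $\Gamma$.

\begin{lemma}\label{lem:local}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $x\in\Gamma$ and $g$ is $C^2$ near $x$, then $\LL_0g(x)+\pi*v(x)\le0$.
\item On $C$, the function $v$ is a classical solution of $\LL_0v=-\pi*v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a continuous $\chi:\R\to[0,1]$ that equals $1$ near $x$ and vanishes outside $(x-\ell/2,x+\ell/2)$. Put $f=\chi g+(1-\chi)v\le v$. Near $x$ we have $\LL f=\LL_0g+\pi*v$, which is continuous. If $\tau$ is the exit time from a small neighbourhood of $x$, Dynkin's formula gives
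\[
f(x)=v(x)\ge\E_x[v(X_\tau)]\ge\E_x[f(X_\tau)]=f(x)+\E_x\int_0^\tau\LL f(X_t)\,\diff t .
\]
Since $\tau>0$, we cannot have $\LL f(x)>0$.

(b) Let $J$ be an open interval with compact closure in $C$. Let $Y$ be the Brownian motion with drift that $X$ follows before its first jump, and let $\tau$ be the exit time of $Y$ from $J$. Stop the martingale $v(X)$ at the earlier of $\tau$ and the first jump. For $x\in J$ this gives
\[
v(x)=\E_x\Big[e^{-\lambda\tau}v(Y_\tau)+\int_0^\tau e^{-\lambda t}(\pi*v)(Y_t)\,\diff t\Big].
\]
As $\pi*v$ is continuous, the right-hand side is a classical solution of the stated equation on $J$.
\end{proof}

Let $v_0$ be the value function for the reward $g_0$. The threshold form of its stopping region is well known \cite{mordecki,kyprianou-surya}; we include a short argument.

\begin{lemma}\label{lem:put}
The stopping region for $g_0$ is $[x^*,\infty)$ for some $x^*>0$. There are smooth functions $f_n\to v_0$, bounded and with bounded derivatives, such that $f_n\ge g_0$, $\LL f_n\le0$, and $f_n(x)=1-e^{-x}$ for $x\ge x^*+1$.
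\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\psi(\gamma)<0$. The least concave majorant $F$ of $u\mapsto(1-u^{-1/\gamma})^+$ on $(0,\infty)$ is increasing and agrees with this function for large $u$. Then $F(e^{\gamma X_t})$ is a bounded supermartingale dominating $g_0(X_t)$, so the stopping region contains a right half-line. As a function of $e^{-x}$, $v_0$ is a supremum of convex functions. Since $v_0>0$, the stopping region equals $\{v_0\le1-e^{-x}\}$. It is therefore a closed interval contained in $(0,\infty)$.

Let $\varrho_n$ be a smooth probability density supported in $[-1/n,1/n]$ with $\int e^{-z}\varrho_n(z)\,\diff z=1$, and put $f_n(x)=\int v_0(x+z)\varrho_n(z)\,\diff z$. Spatial homogeneity gives $\E_x[f_n(X_t)]\le f_n(x)$, so $\LL f_n\le0$. The other properties are immediate.
\end{proof}

\subsection{Exponential scaling and verification}
Define
\[
K(y):=e^y\pi(y),\qquad \A w:=\tfrac12\sigma^2(w''-2w'+w)+\delta(w'-w)-\lambda w,\qquad c:=\psi(-1).
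\]
Convexity of $\psi$ and Assumption \ref{ass:X}(iii) give $c>0$. Direct calculation shows that
\begin{equation}\label{eq:scaling}
\LL(e^{-x}w)=e^{-x}(\A w+K*w),\qquad \LL(1-e^{-x})=-ce^{-x}.
\end{equation}
We call a function \emph{regular} if it is elementary on every bounded interval, continuous, and of class $C^1$ when $\sigma>0$. It\^o's formula applies to regular functions. The process spends zero Lebesgue time at their breakpoints, so relations involving $\A$ or $\LL$ are only required away from these points.

\begin{lemma}\label{lem:verification}
Let $w^0,\tilde w\ge0$ be bounded regular functions supported in $[x^*+1+2R,\infty)$, with $w^0$ compactly supported. Let $\Theta>0$ and put
\[
w=w^0+\tilde w,\quad E=\{\tilde w>0\},\quad \eps=c/\Theta,\quad g=g_0+\eps e^{-x}w^0,\quad f=1-e^{-x}+\eps e^{-x}w .
\]
\begin{enumerate}[label=(\alph*)]
\item If $\A w+K*w=\Theta$ on $E$, then $v\ge f$ on $\R$.
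\item If in addition $\A w+K*w\le\Theta$ on $\R$, then $v=v_0+\eps e^{-x}w$ and $C=(-\infty,x^*)\cup E$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:scaling},
\begin{equation}\label{eq:Lf}
\LL f=\eps e^{-x}(\A w+K*w-\Theta).
\end{equation}

(a) Off $E$ we have $f\le g\le v$. Let $x\in E$ and let $\tau$ be the exit time from the open set $E$. It is finite because $X_t\to-\infty$. By \eqref{eq:Lf}, $f(X_{t\wedge\tau})$ is a bounded martingale. Moreover $X_\tau$ lies in $[0,\infty)\setminus E$, where $f=g$. Hence $f(x)=\E_x[g(X_\tau)]\le v(x)$.

(b) Put $u=\eps e^{-x}w$ and take $f_n$ from Lemma \ref{lem:put}. On $[x^*+1+R,\infty)$ we have $\LL(f_n+u)=\LL f\le0$. To the left of this half-line, $\LL u=0$ and $\LL f_n\le0$. Thus $(f_n+u)(X_t)$ is a non-negative supermartingale. Since $f_n+u\ge g$, we obtain $v\le f_n+u$, and in the limit $v\le v_0+u$.

Conversely, $v\ge v_0=v_0+u$ on $(-\infty,x^*)$, and $v\ge f=v_0+u$ on $[x^*,\infty)$ by (a). Finally, $v-g=(v_0-g_0)+\eps e^{-x}\tilde w$, which identifies $C$.
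\end{proof}

\subsection{The pulse}
The operator $\A$ depends on $\pi$ only through $\lambda$. The following function can therefore be fixed before the jump law is chosen.

\begin{lemma}\label{lem:pulse}
Let $\lambda>0$ and let Assumption \ref{ass:X}(i) hold. There are $h\in(0,1]$ and a regular function $\varphi\ge0$ such that $I:=\{\varphi>0\}$ is an open interval of length $2$ containing $0$, and
\[
\A\varphi(t)=t^2-h\quad(t\in I),\qquad t^2\ge h\quad(t\notin I).
\]
If $\sigma^2$, $\delta$ and $\lambda$ are rational, then $h$ and the moments $\int t^k\varphi(t)\,\diff t$ belong to $\KK$.
\end{lemma}

The proof is in Appendix \ref{app:pulse}. We call $\varphi$ the \emph{pulse}. It solves the local obstacle problem with source term $h-t^2$, so the source term $h-(t-x)^2$ produces the same pulse moved to $x$.

\section{A representation of machines by quadratic polynomials}\label{sec:machine}

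A \emph{two-stack machine} has a finite set $Q$ of states, including an initial state $s_0$ and a different halting state $\halt$. Its memory consists of two infinite binary sequences, called stacks. To each $s\ne\halt$ are attached a stack number $k(s)\in\{1,2\}$, an operation (pop, push $0$ or push $1$), and two states $\nu(s,0),\nu(s,1)\in Q\setminus\{s_0\}$. In state $s$ the machine reads the top symbol $d$ of stack $k(s)$, applies the operation to that stack, and moves to $\nu(s,d)$. Note that $s_0$ is never revisited.

On a finite binary word $\omega=\omega_1\omega_2\cdots$, the machine starts in $s_0$ with stacks $000\cdots$ and $0\,\omega\,000\cdots$. Let $T(\omega)\in\{1,2,\dots,\infty\}$ be the number of steps needed to reach $\halt$. By keeping the two halves of the tape on the stacks in a binary block code, such machines simulate single-tape Turing machines with a constant-factor slowdown. In particular, there is a machine for which $\{\omega:T(\omega)<\infty\}$ is undecidable \cite{hopcroft}.

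We encode the stack $d_0d_1d_2\cdots$ by the pair
\[
(d,\xi)=\Big(d_0,\ \sum_{j\ge1}d_j16^{1-j}\Big)\in\{0,1\}\times[0,2].
\]
The initial stacks have codes $(0,0)$ and $(0,r(\omega))$, where
\begin{equation}\label{eq:r}
r(\omega):=\sum_j\omega_j16^{1-j}\in\mathbb Q .
\end{equation}
The finite set of \emph{labels} is
\[
\Lambda:=Q\cup\big(Q\times\{1,2\}\times\{+1,-1\}\times\{0,1\}\big).
\]
The state of a label is its $Q$-component. A configuration with state $s$ and stack codes $(d^1,\xi^1)$ and $(d^2,\xi^2)$ is represented by five \emph{marks}, each consisting of a label and a displacement in $[-2,2]$:
\begin{equation}\label{eq:marks}
(s,\,0)\qquad\text{and}\qquad\big((s,k,\eta,d^k),\ \eta\xi^k\big),\quad k\in\{1,2\},\ \eta\in\{+1,-1\}.
\end{equation}

\begin{proposition}\label{prop:polynomials}
Let $h\in(0,1]$. There are polynomials $F_{ij}$, $i,j\in\Lambda$, of degree at most two and with coefficients in $\mathbb Q+h\mathbb Q$, with the following property. For a configuration with marks $(j,x_j)$, put
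\[
H_i(t):=\sum_{(j,x_j)}F_{ij}(t-x_j),\qquad i\in\Lambda .
\]
\begin{enumerate}[label=(\alph*)]
\item If the state is not $\halt$ and $(i,x_i^+)$ is a mark of the next configuration, then $H_i(t)=h-(t-x_i^+)^2$ for all $t$.
\item In every other case, $H_i\le0$ on $[-12,12]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The five labels of a configuration have the same state $s$. We may therefore define $F_{ij}$ separately for each state $s$ of $j$. If $s=\halt$, take $F_{ij}=0$. From now on let $s\ne\halt$.

Consider stack $k$, with code $(d,\xi)$ before the step and $(d^+,\xi^+)$ after it. For a guess $d'\in\{0,1\}$ of $d^+$, set
\[
(a,m)=\begin{cases}
\big(1,\ 16(d-d')\big)&\text{if }k\ne k(s),\\
\big(16,\ -16d'\big)&\text{if }k=k(s)\text{ and the operation is pop},\\
\big(\tfrac1{16},\ d+16(\bar d-d')\big)&\text{if }k=k(s)\text{ and the operation is push }\bar d .
\end{cases}
\]
Then $a$ depends only on $(s,k)$, and $m$ depends only on $(s,k,d,d')$. A pop gives $\xi=d^++\xi^+/16$, and a push gives $\xi^+=d+\xi/16$. Hence in all three cases
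\begin{equation}\label{eq:affine}
a\xi+m=\xi^++16(d^+-d').
\end{equation}

We first define polynomials $G_{ij}$; those not listed are zero. For $i\in Q$ put $G_{i,s}(u)=h-u^2$. For $i=(s',k,\eta,d')$ and each $d\in\{0,1\}$ put
\begin{align*}
G_{i,s}(u)&=h-(1-a^2)u^2,\\
G_{i,(s,k,\eta,d)}(u)&=-\tfrac{1+a}{2}\,(au^2-2\eta mu)-m^2,\\
G_{i,(s,k,-\eta,d)}(u)&=\tfrac{1-a}{2}\,(au^2+2\eta mu).
\end{align*}
By \eqref{eq:marks}, these three polynomials are evaluated at $t$, $t-\eta\xi$ and $t+\eta\xi$, respectively. Their quadratic terms add up to $-(t-\eta a\xi)^2$, and their linear terms add up to $2\eta m(t-\eta a\xi)$. Therefore
\begin{equation}\label{eq:G}
\sum_{(j,x_j)}G_{ij}(t-x_j)=
\begin{cases}h-t^2,& i\in Q,\\ h-\big(t-\eta(a\xi+m)\big)^2,& i=(s',k,\eta,d').\end{cases}
\end{equation}
Now put $F_{ij}=G_{ij}-h$ if $j=(s,k(s),+1,d)$ and the state of $i$ differs from $\nu(s,d)$. Otherwise put $F_{ij}=G_{ij}$.

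If the state of $i$ is not the next state, then $H_i$ is \eqref{eq:G} minus $h$, which is non-positive. If it is the next state, then $H_i$ equals \eqref{eq:G}. When $i\in Q$ or $d'=d^+$, this gives (a) by \eqref{eq:affine}. When $d'\ne d^+$, \eqref{eq:affine} gives $|a\xi+m|\ge14$, so $H_i\le h-4<0$ on $[-12,12]$.
\end{proof}

\section{Spectrally negative processes}\label{sec:negative}

A \emph{bump} is an explicit regular function $b\ge0$ that vanishes outside $[-2,2]$ and is not identically zero. An example is $b(t)=((1-t^2)^+)^2$. With $r=r(\omega)$ as in \eqref{eq:r}, our rewards have the form
\begin{equation}\label{eq:reward}
\begin{split}
g^\omega(x)=(1-e^{-x})^++\eps e^{-x}\big[&b(x-z_1)+b(x-z_2)+b(x-z_3)\\
&+b(x-z_4-r)+b(x-z_5+r)\big].
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\sigma^2$, $\delta$ and $\lambda>0$ be rational and satisfy Assumption \ref{ass:X}(i). Fix a bump $b$ and a two-stack machine. There exist an explicit jump density $\pi$ on $(0,\infty)$ of total mass $\lambda$, a positive $\eps\in\KK$, and integers $z_1,\dots,z_5$ such that Assumption \ref{ass:X} holds and the following is true for every word $\omega$.

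The components of the continuation region for $g^\omega$ are the half-line $(-\infty,x^*)$ and exactly $5T(\omega)$ intervals of length $2$. In particular, there are finitely many components if and only if the machine halts on $\omega$.
\end{theorem}

We construct the process and a candidate solution, and then check the candidate in two lemmas.

\subsection{The process}\label{sub:process}
Take $h$ and $\varphi$ from Lemma \ref{lem:pulse} and $F_{ij}$ from Proposition \ref{prop:polynomials}. Put $\mu=\int\varphi$. A constant factor in $b$ can be absorbed in $\eps$, so we may assume that $\int b=\mu$. Let $\varphi_j=b$ if the label $j$ has state $s_0$, and $\varphi_j=\varphi$ otherwise.

On polynomials of degree at most two, convolution with $\varphi_j$ acts by a triangular matrix with diagonal entries $\mu$. Hence there are polynomials $U_{ij}$ of degree at most two, with coefficients in $\KK$, such that
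\[
U_{ij}*\varphi_j=F_{ij}.
\]
Fix $M_0>0$ such that
\begin{equation}\label{eq:M0}
|U_{ij}|\le M_0\ \text{ on }[-16,16]\text{ for all }i,j,\qquad |\A b|\le\tfrac12M_0\mu .
\end{equation}

Assign to the pairs $(i,\iota)\in\Lambda\times\{0,1\}$ distinct numbers $p(i,\iota)$ from the set $\{25\cdot4^m:m\ge0\}$. Let $\bar p$ be the largest of them, and write $p(i,n)=p(i,n\bmod2)$ for any integer $n$. Uniqueness of expansions in base $4$ gives the following property.
\begin{enumerate}
\item[(B)] If two sums of at most three of these numbers are equal, repetitions being allowed, then they have the same summands up to order.
\end{enumerate}

Let $\Delta>3\bar p$ be a multiple of $25$, and let $M\ge M_0$. Put $k_{ij}=(M+U_{ij})\one_{[-8,8]}$, so that $0\le k_{ij}\le2M$, and define
\begin{equation}\label{eq:K}
K(y)=\sum_{\iota\in\{0,1\}}\sum_{i,j\in\Lambda}k_{ij}\big(y-\Delta-p(i,\iota+1)+p(j,\iota)\big),\qquad \pi(y)=e^{-y}K(y).
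\end{equation}
This density is supported in $[\ell,R]$, where $\ell=\Delta-\bar p-8>0$ and $R=\Delta+\bar p+8$. Its mass is $e^{-\Delta}(\alpha M+\alpha')$, where $\alpha>0$ and $\alpha'$ belong to $\KK$ and do not depend on $\Delta$ or $M$. We set
\[
M=(\lambda e^{\Delta}-\alpha')/\alpha
\]
and take $\Delta$ so large that $M\ge M_0$ and $\lambda\ell>\delta$. Then $\pi$ is explicit and has mass $\lambda$, and $\psi'(0)\le\delta-\lambda\ell<0$. Thus Assumption \ref{ass:X} holds.

The process, and with it $x^*$, is now fixed. Put $\Theta=5M\mu$ and $\eps=c/\Theta\in\KK$, and choose an integer $z_0\ge x^*+1+2R$.

\subsection{The candidate solution}\label{sub:candidate}
The \emph{site} of label $i$ in generation $n\ge0$ is the integer
\[
z(i,n)=z_0+n\Delta+p(i,n).
\]
The sites are distinct points of the lattice $z_0+25\Z$. The \emph{window} of a lattice point is the closed interval of radius $12$ around it. Different lattice points have disjoint windows.

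Fix $\omega$ and write $T=T(\omega)$. For each integer $n$ with $0\le n\le T$, let $\mathcal M_n$ be the set of marks after $n$ steps, and let $H^n_i$ be the corresponding functions from Proposition \ref{prop:polynomials}. Define
\begin{equation}\label{eq:w}
w^n(x)=\sum_{(j,x_j)\in\mathcal M_n}\varphi_j\big(x-z(j,n)-x_j\big),\qquad \tilde w=\sum_{1\le n\le T}w^n,\qquad w=w^0+\tilde w .
\end{equation}
Each summand is supported within distance $4$ of its own site. The function $w^0$ consists of five translates of $b$, and $g_0+\eps e^{-x}w^0$ has the form \eqref{eq:reward} with $z_1,\dots,z_5$ independent of $\omega$. Since $s_0$ is never revisited, $\tilde w$ consists of $5T$ translates of $\varphi$.

Let $\mathcal W$ be the union of the windows of the sites $z(i,n+1)$ with $i\in\Lambda$ and $0\le n\le T$.

\begin{lemma}\label{lem:convolution}
For $i\in\Lambda$, $0\le n\le T$ and $|t|\le12$,
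\begin{equation}\label{eq:convolution}
(K*w)\big(z(i,n+1)+t\big)\le\Theta+H_i^n(t),
\end{equation}
with equality if $|t|\le4$. Outside $\mathcal W$ we have $K*w\le4M\mu$.
\end{lemma}

\begin{proof}
The function $K*w$ is a sum of terms, one for each generation $n$, each mark $(j,x_j)\in\mathcal M_n$, and each summand $(\iota,i',j')$ of \eqref{eq:K}. Such a term is $(k_{i'j'}*\varphi_j)(x-y-x_j)$, where its \emph{centre} $y$ is the lattice point
\[
y=z_0+(n+1)\Delta+p_1+p_2-p_3,\qquad p_1=p(j,n),\quad p_2=p(i',\iota+1),\quad p_3=p(j',\iota).
\]
The term takes values in $[0,2M\mu]$ and vanishes outside the window of $y$. We have $-\bar p<p_1+p_2-p_3<2\bar p$ and $\Delta>3\bar p$. So the centre determines $n$, and it can be a site only in generation $n+1$. Note also that $p_2\ne p_3$, because the parities differ.

Suppose first that $p_3\ne p_1$. By (B), $p_1+p_2-p_3$ is not one of the numbers $p(\cdot,\cdot)$, so $y$ is not a site. If another term, with numbers $p_1',p_2',p_3'$, has the same centre, then $p_1+p_2+p_3'=p_1'+p_2'+p_3$. As $p_3\notin\{p_1,p_2\}$, property (B) gives $p_3'=p_3$ and $\{p_1',p_2'\}=\{p_1,p_2\}$. The generation and the ordered triple $(p_1,p_2,p_3)$ determine the term. Hence at most two terms have this centre, and $K*w\le4M\mu$ on its window.

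Suppose next that $p_3=p_1$. Then $j'=j$, $\iota\equiv n\pmod 2$ and $y=z(i',n+1)$. Thus the site $z(i,n+1)$ is the centre of exactly five terms, one for each mark in $\mathcal M_n$. For $|t|\le12$ the left-hand side of \eqref{eq:convolution} equals
\[
\sum_{(j,x_j)\in\mathcal M_n}\int_{-4}^{4}\big(M+U_{ij}(t-u)\big)\,\one_{\{|t-u|\le8\}}\,\varphi_j(u-x_j)\,\diff u .
\]
Here $|t-u|\le16$, so by \eqref{eq:M0} removing the indicator can only increase the sum. If $|t|\le4$, removing it changes nothing. Without the indicator the sum is
\[
\sum_{(j,x_j)\in\mathcal M_n}\big(M\mu+F_{ij}(t-x_j)\big)=\Theta+H_i^n(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inequality}
We have $\A w+K*w\le\Theta$ on $\mathcal W$, with equality on $E=\{\tilde w>0\}$. Outside $\mathcal W$ we have $\A w+K*w\le\Theta-\frac12M\mu$.
\end{lemma}

\begin{proof}
Outside $\mathcal W$ we have $w=w^0$, and the bound follows from \eqref{eq:M0} and Lemma \ref{lem:convolution}.

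Now let $x=z(i,n+1)+t$ with $|t|\le12$ and $0\le n\le T$. If $n=T$, or if $i$ is not the label of a mark in $\mathcal M_{n+1}$, then $w=0$ on this window. In that case $H_i^n(t)\le0$ by Proposition \ref{prop:polynomials}(b), and \eqref{eq:convolution} gives the claim.

Otherwise there is a mark $(i,x_i^+)\in\mathcal M_{n+1}$. With $u=t-x_i^+$ we have $w(x)=\varphi(u)$ and $H_i^n(t)=h-u^2$. If $u\in I$, then $|t|\le4$, and Lemmas \ref{lem:pulse} and \ref{lem:convolution} give
\[
(\A w+K*w)(x)=(u^2-h)+\Theta+(h-u^2)=\Theta .
\]
If $u$ lies outside the closure of $I$, then $\A w(x)=0$ and $h-u^2\le0$, so the inequality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The functions $w^0$ and $\tilde w$ are non-negative, bounded, regular, and supported in $[z_0,\infty)$. By Lemmas \ref{lem:inequality} and \ref{lem:verification},
\begin{equation}\label{eq:solution}
v=v_0+\eps e^{-x}w,\qquad C=(-\infty,x^*)\cup\bigcup_{1\le n\le T}\ \bigcup_{(j,x_j)\in\mathcal M_n}\big(z(j,n)+x_j+I\big).
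\end{equation}
The $5T$ translates of $I$ lie in disjoint windows to the right of $x^*$, and each has length $2$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:undecidable}
Let $\sigma^2$, $\delta$, $\lambda$ and $b$ be as in Theorem \ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item For each machine, the number of components of $\{\LL g^\omega>0\}$ and the number of breakpoints of $g^\omega$ are bounded independently of $\omega$.
\item For a suitable machine, and hence for one fixed spectrally negative process, no algorithm decides from $\omega$ whether $C$ has finitely many components. Moreover, no computable function of $\omega$ bounds the number of components in all cases where that number is finite.
\item For a suitable machine, it is EXPTIME-hard to decide from $\omega$ and an integer $x$, written in binary, whether $x\in\Gamma$. In particular, this cannot be done in polynomial time.
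\end{enumerate}
\end{corollary}

\begin{proof}
(a) The claim on breakpoints is clear from \eqref{eq:reward}. The function $\LL g^\omega$ is the sum of $\LL g_0$ and multiples of five translates of $\LL(e^{-x}b)$. It is therefore elementary with a bounded number of pieces. Each piece belongs to a fixed finite-dimensional translation-invariant space of exponential polynomials. By Rolle's theorem, a non-zero element of that space has fewer real zeros than the dimension of the space.

(b) Take a machine with an undecidable halting problem and apply Theorem \ref{thm:main}. A computable bound on the finite values of $5T(\omega)+1$ would also decide halting, by running the machine for that many steps.

(c) Take an EXPTIME-complete language. There are a polynomial $P$ with non-negative integer coefficients and a machine that, within $N=2^{P(|\omega|)}$ steps, halts on the codes of words in the language and enters a state $s_\infty$ on the codes of all other words. Here $\nu(s_\infty,\cdot)=s_\infty$. Since $0\in I$, formula \eqref{eq:solution} shows that $z(s_\infty,N)\in\Gamma$ exactly when the word is in the language. The integer $z(s_\infty,N)$ can be written down in polynomial time. The last assertion follows from the time hierarchy theorem \cite{hopcroft}.
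\end{proof}

\begin{remark}\label{rem:EK}
Our processes and rewards satisfy Assumptions 1 and 2(i) of \cite{EK}; the latter follows from Corollary \ref{cor:undecidable}(a). After the exponential change of measure used there, the reward attains its maximum, which is the case treated in \cite[Corollary 5.1]{EK}.

If $T(\omega)=\infty$, the exit time from a finite union of intervals cannot be optimal for all starting points. Such a union would contain $C$ and hence a right half-line, on which $v$ would be harmonic. But \eqref{eq:Lf} and Lemma \ref{lem:inequality} give $\LL v<0$ at all sufficiently large points outside $\mathcal W$. So no procedure that adds one interval per step can reach the solution in finitely many steps. The step of the argument in \cite{EK} that fails in the presence of jumps is the claim that every continuation interval meets the subharmonic set of the original reward.
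\end{remark}

\section{Processes with two-sided jumps}\label{sec:twosided}

In \eqref{eq:solution}, the optimal action at a given point can be found by running the machine for finitely many steps. Upward jumps can carry the outcome of the whole computation back to a fixed point.

\begin{theorem}\label{thm:twosided}
Let $\sigma^2$, $\delta$, $\lambda$, $b$ and the machine be as in Theorem \ref{thm:main}. There exist an explicit jump density $\pi$ on $\R$ of total mass $\lambda$, a positive $\eps\in\KK$, and integers $z_1,\dots,z_5,\hat x$ such that Assumption \ref{ass:X} holds and, for each of the rewards \eqref{eq:reward},
\[
\hat x\in\Gamma\quad\Longleftrightarrow\quad T(\omega)=\infty .
\]
In particular, for one fixed process and one fixed $\hat x$, no algorithm decides from $\omega$ whether it is optimal to stop at $\hat x$.
\end{theorem}

\begin{proof}
Add to $\Lambda$ a new label $\star$, which never occurs in a mark, and put $\varphi_\star=\varphi$. Define
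\[
F_{\star,s}(u)=-u^2\quad(s\in Q\setminus\{\halt\}),\qquad F_{\star,\halt}(u)=1-u^2,
\]
and let all other new polynomials be zero. Then
\begin{equation}\label{eq:Hstar}
H^n_\star(t)=\one_{\{n=T\}}-t^2 .
\end{equation}
Choose $U_{ij}$, $M_0$ and $p$ as in Section \ref{sub:process} for the enlarged set of labels, and let $K^{\downarrow}$ be the kernel in \eqref{eq:K}. Put
\[
K^{\uparrow}(y)=e^{-3\Delta}\sum_{\iota\in\{0,1\}}\one_{[-8,8]}\big(y+\Delta-p(\star,\iota)+p(\star,\iota+1)\big),\qquad K=K^\downarrow+K^\uparrow,\qquad\pi=e^{-y}K .
\]
The upward jumps have size at most $\Delta+\bar p+8$ and total rate $\alpha''e^{-2\Delta}$, where $\alpha''\in\KK$ does not depend on $\Delta$. Determine $M$ from
\[
e^{-\Delta}(\alpha M+\alpha')+\alpha''e^{-2\Delta}=\lambda .
\]
As $\Delta\to\infty$, we have $M\to\infty$ and $\psi'(0)\to-\infty$. Fix a multiple $\Delta>3\bar p$ of $25$ so large that $M\ge M_0$, $\psi'(0)<0$ and
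\begin{equation}\label{eq:small}
32e^{-3\Delta}\max(\|b\|_\infty,\|\varphi\|_\infty)\le\tfrac12M\mu .
\end{equation}
Define $\Theta$, $\eps$, $z_0$, the sites and $w$ as before, now for this process. Put $y_n=z(\star,n)$ and $\hat x=y_1$.

Lemma \ref{lem:convolution} holds for $K^\downarrow$ with the same proof. By \eqref{eq:small}, $K^\uparrow*w\le\frac12M\mu$ everywhere. Each term of $K^\uparrow*w$ is supported in the window of a lattice point
\[
z_0+(n-1)\Delta+p(j,n)+p(\star,\iota)-p(\star,\iota+1),\qquad j\ne\star .
\]
The subtracted number differs from both added numbers. By (B) and $\Delta>3\bar p$, this point is not a site. Hence $K^\uparrow*w=0$ on $\mathcal W$. The proof of Lemma \ref{lem:inequality} and \eqref{eq:Hstar} now show that $\A w+K*w=\Theta$ on $E$. They also show that $\A w+K*w\le\Theta$ everywhere, except on the window of $y_{T+1}$ when $T<\infty$.

Suppose that $T=\infty$. Lemma \ref{lem:verification}(b) applies, and the whole window of $\hat x$ lies in $\Gamma$.

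Suppose that $T<\infty$. Lemma \ref{lem:verification}(a) gives $v\ge f$, where $f=1-e^{-x}+\eps e^{-x}w$. Near each $y_n$ we have $f=g=1-e^{-x}$. By \eqref{eq:Lf}, \eqref{eq:convolution} and \eqref{eq:Hstar}, for $1\le n\le T+1$,
\begin{equation}\label{eq:backward}
\LL_0g(y_n)+\pi*v(y_n)=\eps e^{-y_n}\one_{\{n=T+1\}}+\pi*(v-f)(y_n).
\end{equation}
Both terms on the right are non-negative. For $n=T+1$ the first is positive, so $y_{T+1}\in C$ by Lemma \ref{lem:local}(a).

Assume that $y_{n+1}\in C$ for some $1\le n\le T$. Then $v-f=v-g>0$ near $y_{n+1}$, and $\pi>0$ near $y_n-y_{n+1}$ by the definition of $K^\uparrow$. The second term in \eqref{eq:backward} is thus positive, and $y_n\in C$. Backward induction gives $\hat x=y_1\in C$.
\end{proof}

\section{Finiteness away from a critical value}\label{sec:finite}

For spectrally negative processes under our assumptions, a finite description of the solution is nevertheless the rule.

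\begin{theorem}\label{thm:finite}
Let $X$ be spectrally negative and satisfy Assumption \ref{ass:X}, and let $\beta$ be as in Assumption \ref{ass:g}. For $a\ge0$, let $C_a$ be the continuation region for the reward $g_a=g_0+a\beta$. Then $C_a$ has finitely many components in every left half-line. For all $a\ge0$ with at most one exception, it has finitely many components in $\R$.
\end{theorem}

Theorem \ref{thm:main} shows that the exception does occur, and that one cannot decide whether a given height is exceptional. We prove Theorem \ref{thm:finite} in three lemmas. Write $v_a$ for the value function and put
\[
u_a(x)=v_a(x)-(1-e^{-x})\ge0 .
\]
Fix $z\ge x^*$ such that $\beta=0$ on $[z,\infty)$. On this half-line, $u_0=0$ and $C_a$ coincides with $\{u_a>0\}$.

\begin{lemma}\label{lem:locallyfinite}
For every $y\in\R$, the function $v_a$ is elementary on $(-\infty,y]$, and $C_a\cap(-\infty,y]$ has finitely many components.
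\end{lemma}

\begin{proof}
We drop the index $a$. Choose $y_0$ with $g=0$ on $(-\infty,y_0]$. This half-line lies in $C$. There are no upward jumps, so the strong Markov property gives $v(x)=e^{\Phi(x-y_0)}v(y_0)$ for $x\le y_0$, where $\Phi$ is the positive root of $\psi$. Thus the claim holds for $y_0$, and it suffices to pass from $y$ to $y+\ell$.

If the claim holds for $y$, then $\pi*v$ is elementary on $(-\infty,y+\ell]$, and so is $s:=\LL_0g+\pi*v$. Finitely many points cut $(y,y+\ell)$ into open intervals $J$ on each of which $g$ is smooth and either $s>0$ throughout or $s\le0$ throughout. In the first case $J\subset C$, by Lemma \ref{lem:local}(a).

In the second case, Lemma \ref{lem:local}(b) gives $\LL_0(v-g)=-s\ge0$ on $C\cap J$. If a component of $C$ had its closure in $J$, then $v-g$ would have a positive maximum inside that component. At the maximum, $\LL_0(v-g)\le-\lambda(v-g)<0$, a contradiction. So $C\cap J$ has at most two components.

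On $C\cap J$, $v$ solves $\LL_0v=-\pi*v$. This equation has constant coefficients, real characteristic roots and an elementary right-hand side. Off $C$ we have $v=g$. Hence $v$ is elementary on $(-\infty,y+\ell]$.
\end{proof}

\begin{lemma}\label{lem:super}
If $e^xu_a(x)$ is unbounded on $[z,\infty)$, then $C_a$ contains a right half-line.
\end{lemma}

\begin{proof}
For $x\ge y\ge z$, let $\zeta=\inf\{t\ge0:X_t=y\text{ or }X_t<y-2R\}$. Under $\p_x$ this time is finite and $X_\zeta\ge y-3R$. When $X$ first enters $(-\infty,y]$, it lies in $[y-R,y]$. From there it reaches $y$, without jumping and without falling below $y-2R$, with probability at least some $\kappa>0$ that does not depend on $x$ or $y$. Therefore
\[
v_a(x)\ge\E_x[v_a(X_\zeta)]\ge1-e^{3R-y}+\kappa u_a(y).
\]
Choose $y$ with $e^yu_a(y)\ge e^{3R}/\kappa$. Then $v_a\ge1>g_a$ on $[y,\infty)$.
\end{proof}

\begin{lemma}\label{lem:sub}
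If $e^xu_a(x)$ is bounded on $[z,\infty)$ and $0\le a'<a$, then $u_{a'}$ vanishes on a right half-line.
\end{lemma}

\begin{proof}
The value is convex in the parameter, so $u_{a'}\le(a'/a)u_a$ on $[z,\infty)$. We shall find $\theta\in(0,1)$ such that, for all $y\ge z$ and $\rho\in[0,1)$,
\begin{equation}\label{eq:improve}
u_{a'}\le\rho u_a\text{ on }[y,\infty)\quad\Longrightarrow\quad u_{a'}\le\rho'u_a\text{ on }[y+R+1,\infty),\qquad\rho':=\frac{(\rho-\theta)^+}{1-\theta}.
\end{equation}
Since $1-\rho'=\min\{1,(1-\rho)/(1-\theta)\}$, finitely many applications bring $\rho$ to zero, which proves the lemma.

Let $x\ge y+R+1$ and let $\zeta$ be the exit time from $(x-1,x+1)$. Up to and including time $\zeta$, the process stays in $[x-R-1,x+1]\subset[y,\infty)$. For a stopping time $\tau$ put
\[
G=\E_x\big[u_a(X_\zeta)\one_{\{\tau\ge\zeta\}}\big],\qquad N=c\,\E_x\int_0^{\tau\wedge\zeta}e^{-X_t}\,\diff t .
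\]
By \eqref{eq:scaling}, $\E_x[1-e^{-X_{\tau\wedge\zeta}}]=1-e^{-x}-N$. The supermartingale property of $v_a(X)$ thus gives
\begin{equation}\label{eq:GN}
G-N\le u_a(x).
\end{equation}
The supermartingale property of $v_{a'}(X)$ and the hypothesis in \eqref{eq:improve} give
\begin{equation}\label{eq:rhoGN}
\begin{split}
\E_x\big[g_{a'}(X_\tau)\one_{\{\tau<\infty\}}\big]&\le\E_x\big[g_{a'}(X_\tau)\one_{\{\tau<\zeta\}}+v_{a'}(X_\zeta)\one_{\{\tau\ge\zeta\}}\big]\\
&\le1-e^{-x}+\rho G-N .
\end{split}
\end{equation}

Let $B$ be a bound for $e^xu_a(x)$ on $[z,\infty)$, and put $B'=\sigma^2+2|\delta|+\lambda(R+1)^2$. Dynkin's formula gives
\[
\p_x(\tau\ge\zeta)\le\E_x[(X_{\tau\wedge\zeta}-x)^2]\le B'\,\E_x[\tau\wedge\zeta].
\]
Consequently $G\le BB'e^{R+1-x}\,\E_x[\tau\wedge\zeta]$, whereas $N\ge ce^{-x-1}\,\E_x[\tau\wedge\zeta]$. So $N\ge\theta G$ for some $\theta\in(0,1)$ independent of $x$, $y$, $\rho$ and $\tau$.

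If $\rho\le\theta$, then $\rho G-N\le0$. If $\rho>\theta$, then $(\rho-\rho')G=(1-\rho')\theta G\le(1-\rho')N$, and \eqref{eq:GN} yields
\[
\rho G-N\le\rho'(G-N)\le\rho'u_a(x).
\]
Taking the supremum over $\tau$ in \eqref{eq:rhoGN} proves \eqref{eq:improve}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The first assertion is Lemma \ref{lem:locallyfinite}. Suppose that $C_a$ has infinitely many components. By the same lemma it contains no right half-line, so $e^xu_a(x)$ is bounded on $[z,\infty)$ by Lemma \ref{lem:super}. For each $a'<a$, the set $C_{a'}$ is then bounded above by Lemma \ref{lem:sub}, and it has finitely many components by Lemma \ref{lem:locallyfinite}. Hence there cannot be two exceptional values.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A put and five butterflies}
Take $\sigma=0$ and $\delta=\lambda=1$. The process in Theorem \ref{thm:main} is then a unit drift minus a compound Poisson process of unit rate. Here $\A w=w'-2w$, and the construction in Appendix \ref{app:pulse} gives
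\[
t_1=-\frac{2(e^4-1)}{3e^4+1},\qquad h=\Big(\frac{1-t_1}{2}\Big)^2 .
\]
Let $V$ be the tent function with vertices $(e^{-1},0)$, $(1,1)$ and $(e,0)$, and take $b(t)=e^tV(e^{-t})$. In terms of $S=e^{-x}$,
\[
e^{-x}b(x-z)=e^{-z}V(e^zS).
\]
This is a butterfly spread with strikes $e^{-z-1}$, $e^{-z}$ and $e^{-z+1}$. The reward \eqref{eq:reward} is thus a put plus five butterflies, a piecewise linear function of $S$ with sixteen kinks. The jump density is $e^{-y}$ times a piecewise quadratic function with integer breakpoints and coefficients in $\mathbb Q(e)$. Corollary \ref{cor:undecidable} and Theorem \ref{thm:twosided} already apply to these payoffs. We do not require $e^{-X}$ to be a martingale.

\subsection{Particular machines}
Consider the machine with states $s_0,s_1,\halt$ that always pushes $0$ on the first stack and moves to $s_1$. Its configuration is constant after the first step. By \eqref{eq:solution}, its continuation region is eventually periodic with period $2\Delta$ and has infinitely many components. The conclusion of Remark \ref{rem:EK} therefore needs no computability theory.

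Next consider a machine that iterates the Collatz map on a positive integer until it reaches $1$. Theorem \ref{thm:main} gives a single spectrally negative process and an explicit sequence of rewards. The Collatz conjecture holds if and only if each of these rewards has a continuation region with finitely many components.

\subsection{A positive discount rate}\label{sub:discount}
Let $X$ be a process from Theorem \ref{thm:main} or Theorem \ref{thm:twosided}. Choose a rational $\gamma>0$ with $q:=-\psi(\gamma)>0$. Let $\p_x^*$ have density $e^{\gamma(X_t-x)+qt}$ with respect to $\p_x$ up to each time $t$. Under $\p^*$ the process has variance coefficient $\sigma^2$, drift $\delta+\gamma\sigma^2$ and the explicit jump density $e^{-\gamma y}\pi(y)$. Moreover,
\[
\E_x\big[g^\omega(X_\tau)\one_{\{\tau<\infty\}}\big]=e^{\gamma x}\,\E_x^*\big[e^{-q\tau}e^{-\gamma X_\tau}g^\omega(X_\tau)\one_{\{\tau<\infty\}}\big].
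\]
The problem with discount rate $q$ and the bounded explicit reward $e^{-\gamma x}g^\omega(x)$ therefore has the same stopping region. A linear change of time, by a factor in $\KK$, turns $q$ into any prescribed positive rational number. So both undecidability results hold, for these modified processes and rewards, at every positive rational discount rate.

\appendix
\section{Proof of Lemma \ref{lem:pulse}}\label{app:pulse}

We first find a monic quadratic $P$ with two distinct roots in $[-1,1]$, and a function $\tilde\varphi$ that is positive and satisfies $\A\tilde\varphi=P$ on $(-1,1)$, whose extension by zero is regular. The characteristic polynomial of $\A$ is $\frac12\sigma^2(\gamma-1)^2+\delta(\gamma-1)-\lambda$.

Suppose that $\sigma=0$. Then $\A w=\delta(w'-\gamma w)$ with $\gamma=1+\lambda/\delta$. Put
\[
t_1=\frac{\int_{-1}^1t(1-t)e^{-\gamma t}\,\diff t}{\int_{-1}^1(1-t)e^{-\gamma t}\,\diff t}\in(-1,1),\qquad P(t)=(t-1)(t-t_1),
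\]
and let $\tilde\varphi(t)=\delta^{-1}\int_{-1}^te^{\gamma(t-u)}P(u)\,\diff u$. Then $\A\tilde\varphi=P$. The function $e^{-\gamma t}\tilde\varphi(t)$ starts at zero, increases on $(-1,t_1)$ and decreases on $(t_1,1)$. By the choice of $t_1$, it returns to zero at $t=1$.

Suppose that $\sigma>0$. The characteristic polynomial is negative at $\gamma=1$, so it has real roots $\gamma_1<\gamma_2$. A linear combination of $e^{-\gamma_1t}$ and $e^{-\gamma_2t}$ can be chosen to change sign at exactly one prescribed point, or at none. Hence a non-zero polynomial orthogonal to both functions on $[-1,1]$ changes sign at least twice in $(-1,1)$. In particular, no non-zero affine function is orthogonal to both. It follows that there is a unique monic quadratic $P$ orthogonal to both, and that it has two distinct roots in $(-1,1)$. Put
\[
\tilde\varphi(t)=\frac{2}{\sigma^2(\gamma_2-\gamma_1)}\int_{-1}^t\big(e^{\gamma_2(t-u)}-e^{\gamma_1(t-u)}\big)P(u)\,\diff u .
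\]
Then $\A\tilde\varphi=P$. Both $\tilde\varphi$ and $\tilde\varphi'$ vanish at $-1$, and by orthogonality they also vanish at $1$. Since $P(-1)>0$, the function $\tilde\varphi$ is positive just to the right of $-1$.

If $\tilde\varphi$ had a zero in $(-1,1)$, Rolle's theorem would give two zeros of $\tilde\varphi'-\gamma_1\tilde\varphi$ in $(-1,1)$, in addition to those at $\pm1$. A second application would give three zeros of $\A\tilde\varphi=P$, which is impossible. So $\tilde\varphi>0$ on $(-1,1)$.

In both cases, write $P(t)=(t-t_0)^2-h$. Then $|t_0|<1$, $0<h\le1$, and $P\ge0$ outside $(-1,1)$. Extend $\tilde\varphi$ by zero and put $\varphi(t)=\tilde\varphi(t+t_0)$. This function has the required properties, with $I=(-1-t_0,1-t_0)$.

If $\sigma^2$, $\delta$ and $\lambda$ are rational, the characteristic roots are algebraic. The coefficients of $P$ and the moments of $\tilde\varphi$ then lie in $\KK$. Hence so do $t_0$, $h$ and the moments of $\varphi$. \qed

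\begin{thebibliography}{99}
\small

\bibitem{baeumer}
B.~Baeumer and C.~Kresin.
\newblock Undecidability of stationarity for signed ReLU Hawkes processes.
\newblock arXiv:2612.04766, 2026.

\bibitem{baker}
A.~Baker.
\newblock {\em Transcendental Number Theory}.
\newblock Cambridge University Press, 1975.

\bibitem{balaji}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi.
\newblock On the complexity of value iteration.
\newblock In {\em ICALP 2019}, volume 132 of {\em LIPIcs}, article 102, 2019.

\bibitem{christensen}
S.~Christensen, P.~Salminen, and B.~Q. Ta.
\newblock Optimal stopping of strong Markov processes.
\newblock {\em Stochastic Process. Appl.}, 123:1138--1159, 2013.

\bibitem{crocce}
F.~Crocce and E.~Mordecki.
\newblock An algorithm to solve optimal stopping problems for one-dimensional diffusions.
\newblock {\em ALEA Lat. Am. J. Probab. Math. Stat.}, 19, 2022.

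\bibitem{dayanik}
S.~Dayanik and I.~Karatzas.
\newblock On the optimal stopping problem for one-dimensional diffusions.
\newblock {\em Stochastic Process. Appl.}, 107:173--212, 2003.

\bibitem{EK}
M.~Egami and T.~Koike.
\newblock A potential-theoretic approach to optimal stopping in a spectrally L\'evy model.
\newblock arXiv:2506.10538, 2025. Numbering refers to the 2026 revision.

\bibitem{EK2}
M.~Egami and T.~Koike.
\newblock A dual characterization and algorithm of general optimal stopping.
\newblock arXiv:2610.09669, 2026.

\bibitem{hopcroft}
J.~E. Hopcroft and J.~D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and Computation}.
\newblock Addison-Wesley, 1979.

\bibitem{koiran}
P.~Koiran, M.~Cosnard, and M.~Garzon.
\newblock Computability with low-dimensional dynamical systems.
\newblock {\em Theoret. Comput. Sci.}, 132:113--128, 1994.

\bibitem{kyprianou-surya}
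A.~E. Kyprianou and B.~A. Surya.
\newblock On the Novikov--Shiryaev optimal stopping problems in continuous time.
\newblock {\em Electron. Commun. Probab.}, 10:146--154, 2005.

\bibitem{lin-yao}
Y.-S. Lin and Y.-C. Yao.
\newblock One-sided solutions for optimal stopping problems with logconcave reward functions.
\newblock {\em Adv. in Appl. Probab.}, 51:87--115, 2019.

\bibitem{moore}
C.~Moore.
\newblock Unpredictability and undecidability in dynamical systems.
\newblock {\em Phys. Rev. Lett.}, 64:2354--2357, 1990.

\bibitem{mordecki}
E.~Mordecki.
\newblock Optimal stopping and perpetual options for L\'evy processes.
\newblock {\em Finance Stoch.}, 6:473--493, 2002.

\bibitem{mordecki-oliu}
E.~Mordecki and F.~Oli\'u~Eguren.
\newblock Two-sided optimal stopping for L\'evy processes.
\newblock {\em Electron. Commun. Probab.}, 26, 2021.

\bibitem{peskir}
G.~Peskir and A.~Shiryaev.
\newblock {\em Optimal Stopping and Free-Boundary Problems}.
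\newblock Birkh\"auser, 2006.

\bibitem{piribauer}
J.~Piribauer and C.~Baier.
\newblock Positivity-hardness results on Markov decision processes.
\newblock {\em TheoretiCS}, 3, article 9, 2024.

\bibitem{smale}
S.~Smale.
\newblock On the differential equations of species in competition.
\newblock {\em J. Math. Biol.}, 3:5--7, 1976.

\bibitem{surya}
B.~A. Surya.
\newblock An approach for solving perpetual optimal stopping problems driven by L\'evy processes.
\newblock {\em Stochastics}, 79:337--361, 2007.

\bibitem{varonka}
A.~Varonka and K.~Watanabe.
\newblock On piecewise affine reachability with Bellman operators.
\newblock arXiv:2502.19923, 2025.

\end{thebibliography}

\end{document}
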